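# The Price of a Target Distribution: Minimax Embedding Laws for Orthonormal Downstream Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** LeJEPA and its successors prevent collapse by fixing the distribution of the embeddings in advance, and they justify their choice by downstream risk. Those analyses define the tasks on the embedding space, so they cannot see what an encoder gives up to reach the target. We define the tasks on the data and solve the resulting minimax problem. A target law on $\mathbb R^K$ is chosen first. An adversary then picks $d$ centered orthonormal tasks with constant sum of squares, e.g., balanced and pairwise independent binary labels. The best measurable encoder with the target law is scored by its total linear-probe $R^2$. For $K\le d$, whitening alone permits the score $K$. As $d\to\infty$ we prove the following.

(i) For $K\le d$, the best score that any law guarantees is $(1+o(1))K(1-(dK)^{-2/K})$, and the isotropic Gaussian guarantees $(1+o(1))K(1-d^{-2/K})$. The Gaussian is thus within a factor $2+o(1)$ of optimal, and it is asymptotically minimax exactly when $K=d^{o(1)}$. Both values are only $O(\log d)$.

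(ii) Nonlinear probes do not remove this loss. For every exactly enforced law, at any width, every learner needs $e^{\Omega(d)}$ labeled examples in the worst case to reach 51% mean accuracy. A whitened encoder needs $O(d\log d)$.

(iii) At width $K=d$ and for fixed $k$, matching $2k$ Gaussian moments, or reaching population SIGReg level $d^{1-2k}$, leaves a worst-case score of $\Theta(d^{1/k})$.

## 1 Introduction

A Joint-Embedding Predictive Architecture (JEPA) needs a device that keeps its embeddings from collapsing. Balestriero and LeCun (2025) proposed to derive that device from a statistical question: *which embedding distribution is best for tasks that are not yet known?* They argued for the isotropic Gaussian and enforced it with Sketched Isotropic Gaussian Regularization (SIGReg). Later work kept this program and changed the target (Nicollier et al., 2026; Tandon et al., 2026).

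These arguments assume that the labels are linear or smooth functions of the embedding, whichever distribution the embedding has. Real labels belong to the data. When the target changes, the encoder must move the data, and a task that was linear need not stay linear. We therefore ask: *if the law of the embeddings is fixed before the data are seen, how much can the best encoder still expose to a probe, and which law makes this amount largest?*

We answer both questions for $d$ centered orthonormal tasks with constant sum of squares, unrestricted encoders and large $d$. Table 1 shows the answers when the width equals the number of tasks.

| Constraint on the embedding ($K=d$) | Worst-case total $R^2$ |
|---|---|
| Whitening, or SIGReg $\le C/d$ | $d$ |
| SIGReg $\le\delta$, with $d^{-3}\le\delta\le d^{-1}$ | $\Theta(d\,(d\delta)^{1/4})$ |
| $2k$ Gaussian moments, or SIGReg $\le d^{1-2k}$ ($k$ fixed) | $\Theta(d^{1/k})$ |
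| Best possible fixed law | $(4+o(1))\log d$ |
| Isotropic Gaussian | $(2+o(1))\log d$ |

*Table 1: Score of the best admissible encoder on the hardest family of tasks.*

**Contribution 1: We compute the worst-case score of every target law.** For $K=d^{o(1)}$, it is asymptotically the value of an information-constrained transport problem between that law and the Gaussian (Section 3.1). The Gaussian is not assumed anywhere in the problem.

**Contribution 2: We find the minimax value and an asymptotically minimax law for all $K\le d$.** The Gaussian is asymptotically minimax if and only if $K=d^{o(1)}$. It is essentially the only such law when $K=o(\log d)$. At larger widths, a small block of rare indicator features must be added (Section 3.2).

**Contribution 3: We prove that exactly enforcing any target makes worst-case label complexity exponential.** This holds for every width and every learning algorithm (Section 4).

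**Contribution 4: We determine how the loss sets in as Gaussianity is tightened.** At $K=d$ we give matching bounds, up to constants, for moment constraints and for the SIGReg levels in Table 1 (Section 5).

## 2 Background and Notations

### 2.1 Notations and Definitions

A random vector is *white* if it has mean zero and identity covariance. We write $\gamma=\gamma_K$ for the standard Gaussian on $\mathbb R^K$, $\|\cdot\|$ for the Frobenius norm, and $W_2$ for the quadratic Wasserstein distance. Logarithms are natural.

**Data.** An input $x$ carries the labels $y=(y_1,\dots,y_d)$ of $d$ tasks.

> **Definition 1 (World).** A *world* is a white law $\mu$ on $\mathbb R^d$ such that $|y|^2=d$ almost surely. It is *binary* if it is supported on $\{\pm1\}^d$.

Binary worlds are exactly the families of balanced, pairwise independent labels. Spherical harmonics of one positive degree also form a world. So does an orthonormal basis of the centered functions of $d+1$ equiprobable classes, which we call the *class world*.

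**Encoders.** Up to an invertible rendering, $x=(y,u)$, where $u$ is an independent nuisance variable that is uniform on $[0,1]$. An encoder is any measurable map $z=f(x)\in\mathbb R^K$. Every joint law of $(y,z)$ with first marginal $\mu$ is then realized by an encoder. Our upper bounds on scores therefore cover all architectures and training procedures.

**Probes.** The *score* of a square-integrable embedding is its total population $R^2$,
$$S(y,z)=\sum_{j=1}^d\Big(1-\min_{\beta_0,\beta}\mathbb E\,(y_j-\beta_0-\beta^\top z)^2\Big).$$
The mean downstream risk is $1-S/d$. If $z$ is white, then $S=\|\mathbb E\,yz^\top\|^2$. Bessel's inequality states that
$$\|\mathbb E\,v\xi^\top\|^2\le\mathbb E|v|^2\qquad\text{for white }\xi\text{ and any }v.\tag{1}$$
Hence $S\le\min(K,d)$. For $K\le d$, the white encoder $z=(y_1,\dots,y_K)$ attains $K$.

**Targets.** The score is invariant under invertible affine maps of $z$, so we take targets to be white.

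> **Definition 2 (Guarantee of a target law).** For a white law $q$ on $\mathbb R^K$, set
> $$S(\mu,q)=\sup_{f:\ f(x)\sim q}S(y,f(x)),\qquad S_d(q)=\inf_{\text{worlds }\mu\text{ on }\mathbb R^d}S(\mu,q).$$

By gluing couplings and applying (1),
$$\big|\sqrt{S(\mu,q)}-\sqrt{S(\mu,q')}\big|\le W_2(q,q').\tag{2}$$

**Views.** The supremum in Definition 2 can be posed without labels. Draw pairs of views with density $1+\langle y,y'\rangle/d$ relative to independent pairs. For white $z$, the alignment loss is then $\mathbb E|z-z'|^2=2K-2S/d$. With these views, minimizing the JEPA loss is the same as maximizing the score.

### 2.2 The Need for Tasks That Live on the Data

Lemmas 1 and 2 of Balestriero and LeCun (2025) compare embeddings with the same linear span. Their Theorem 1 compares densities while holding fixed the regularity of the task in embedding space. Such results describe the error of estimating a probe. Definition 2 measures the error that remains with unlimited labels.

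When the world has Gaussian latent variables with isotropic Gaussian transitions and the width matches, LeJEPA recovers the latents linearly (Klindt et al., 2026). In other worlds, its optima can retain nuisance variation (Xu, 2026) or prefer a slower factor to the task (Chen, 2026). These results concern particular objectives. They leave open whether another target, or better views, would serve every world.

## 3 The Gaussian Is Nearly Minimax, and the Minimax Score Is Logarithmic

We first express $S_d(q)$ through a single transport problem (Section 3.1) and then optimize over $q$ (Section 3.2).

### 3.1 Worst-Case Risk Is a Transport Cost to the Gaussian

Consider couplings of $g\sim\gamma_K$ and $z\sim q$ that have a density $F$ relative to $\gamma_K\otimes q$. Call such a coupling *$R$-admissible* if
$$\int F(g,z)^2\,d\gamma(g)\le e^R\quad\text{for $q$-almost every }z.$$
In words, each value of $z$ reveals at most $R$ nats about $g$, measured by the Rényi divergence of order two. Define
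$$\Psi_q(R)=\sup\big\{\|\mathbb E\,gz^\top\|^2:\ \text{the coupling is $R$-admissible}\big\}.$$
Thus $K-\Psi_q(R)$ is the least squared error with which a standard Gaussian vector can be linearly decoded from $z$ at rate $R$.

> **Theorem 1 (Guarantee of an arbitrary law).** There is a sequence $\varepsilon_d=O(\log\log d/\log d)$ such that, for all large $d$, all $K\ge1$ and all white $q$ on $\mathbb R^K$,
> $$(1-\varepsilon_d)\sqrt{\Psi_q(\log d)}-\varepsilon_d\ \le\ \sqrt{S_d(q)}\ \le\ (1+\varepsilon_d)\sqrt{\Psi_q(\log (dK))}+\varepsilon_d .$$
> Moreover, $\Psi_q(\log (dK))\le\big(1+2\frac{\log K}{\log d}\big)\Psi_q(\log d)$. In particular, if $K=d^{o(1)}$, then uniformly in $q$,
> $$S_d(q)=(1+o(1))\,\Psi_q(\log d)+o(1).$$
> (Proof in Appendix B.1.)

Both bounds are coding arguments. After a random projection, every world behaves like a Gaussian codebook with at least about $d$ words, which gives the lower bound. Conversely, a linear probe has only $dK$ parameters. It cannot adapt to a random world with somewhat more than $dK$ classes, so such a world behaves like a Gaussian codebook of that size.

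### 3.2 The Minimax Law

Let $L=\log d$, $K'=\lfloor K/L^2\rfloor$ and $p=L^6/(4dK)$. For $K\le d$ and large $d$, define $q^\star$ as the product of two blocks:

- the Gaussian $\gamma_{K-K'}$;
- the whitened indicator vector of $K'$ disjoint events, each of probability $p$.

> **Theorem 2 (Minimax embedding law).** As $d\to\infty$:
>
> (i) Uniformly in $K\ge1$, $\ S_d(\gamma_K)=(1+o(1))\,K\big(1-d^{-2/K}\big)$.
>
> (ii) Uniformly in $1\le K\le d$,
> $$\sup_qS_d(q)=(1+o(1))\,K\big(1-(dK)^{-2/K}\big),$$
> and $q^\star$ attains this value asymptotically. The upper bound holds uniformly for all $K\ge1$.
>
> (iii) If $K=o(\log d)$, a sequence of white laws satisfies $S_d(q)=(1-o(1))K$ if and only if $W_2^2(q,\gamma_K)=o(K)$.
>
> (Proof in Appendix B.2.)

The function $R\mapsto K(1-e^{-2R/K})$ is concave, vanishes at zero, and is asymptotic to $2R$ when $K\gg R$. So for $K\le d$, the Gaussian is within a factor $2+o(1)$ of minimax, and it is asymptotically minimax if and only if $K=d^{o(1)}$. For $K=o(\log d)$, part (iii) gives the optimality and uniqueness that LeJEPA sought, now with tasks fixed on the data.

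The same theorem limits the whole program. When $\log d\ll K\le d$, no target guarantees more than $(2+o(1))\log(dK)$, although whitening guarantees $K$. By (2), a white embedding within $W_2^2=o(K)$ of the target still scores $o(K)$ in the hard world. Guaranteeing a constant mean $R^2$ requires width $e^{\Omega(d)}$.

## 4 No Probe Escapes: Prescribed Laws Need Exponentially Many Labels

One may hope that a nonlinear probe recovers what a linear probe misses. We now allow every probe.

A *learner* is any measurable, possibly randomized, procedure that receives the law of $z$ and $n$ independent examples $(z^i,y^i)$, each with all $d$ labels. It returns a predictor $\hat h$ with values in $\mathbb R^d$. This includes nearest neighbors, kernel methods and multi-task neural networks. It also includes unlimited unlabeled embeddings, since these can be simulated from their law. We even let the target be selected from a list after the world is known.

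> **Theorem 3 (All laws and all learners).** Fix integers $d,n\ge1$ and $B\ge0$, a list of $2^B$ probability laws on Euclidean spaces of any dimensions, and a learner. Let $N=2d^2(nd+B)$ and $\Lambda=2\log N+3$. There is a binary world with at most $N$ atoms in which every encoder whose law is on the list satisfies
> $$\sum_{j=1}^d\Big(1-\mathbb E\,(y_j-\hat h_j(z))^2\Big)\le\Lambda .$$
> The expectation is over the training sample, the learner's randomness and an independent test point. (Proof in Appendix B.3.)

The reason is that embeddings with a prescribed law say nothing about the world until labels are attached to them. The learner sees the world only through $nd+B$ bits, however well the encoder was trained.

> **Corollary 1 (Exponential separation).**
>
> (a) In the setting of Theorem 3, suppose the learner outputs signs. In some binary world, its mean accuracy is at most $\frac12+\frac12\sqrt{\Lambda/d}$ for every encoder with a listed law. So guaranteeing mean accuracy $\frac12+\alpha$ requires $nd+B\ge e^{2\alpha^2d-3/2}/(2d^2)$.
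>
> (b) In every world, least squares on the white encoder $z=y$ becomes exact after at most $d(1+\log d)$ examples in expectation.
>
> (c) In every world, some Gaussian encoder of width $K=\lceil\log^2d\rceil$, with a linear probe fitted on $n\ge dK$ examples, has expected score at least $(2-o(1))\log d$.
>
> (Proof in Appendix B.3.)

For $d\lceil\log^2d\rceil\le n\le d^{O(1)}$, the Gaussian with a linear probe is therefore minimax up to a constant factor among all laws, widths and learners.

## 5 SIGReg: The Loss Sets In as the Test Is Tightened

In practice, a target is enforced approximately. We now follow the score from whitening toward exact Gaussianity (Section 5.1) and then place our arguments in the literature (Section 5.2).

### 5.1 Matching $2k$ Moments Leaves a $k$-th Root of the Score

Take $K=d$, and let $\varphi_z$ be the characteristic function of $z$. Up to normalization, the population version of SIGReg with the Epps–Pulley statistic is
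$$D(z)=\mathbb E_{a,t}\,\big|\varphi_z(ta)-e^{-t^2/2}\big|^2,\qquad a\sim\mathrm{Unif}(\mathbb S^{d-1}),\quad t\sim\mathcal N(0,1).$$
Let $S_d^{\rm SIG}(\delta)$ be the infimum over worlds of the best score among square-integrable encoders with $D(z)\le\delta$. These encoders need not be white. Define $S_d^{\rm mom}(k)$ in the same way for encoders whose mixed moments up to order $2k$ equal those of $\gamma_d$.

> **Theorem 4 (Price of approximate Gaussianity).** Let $K=d$, fix an integer $k\ge1$, and let $d$ be large. With constants depending only on $k$:
>
> (i) $S_d^{\rm mom}(k)=\Theta(d^{1/k})$.
>
> (ii) $S_d^{\rm SIG}(\delta)=d$ for $\delta\ge C/d$, and $S_d^{\rm SIG}(\delta)=\Theta\big(d\,(d\delta)^{1/4}\big)$ for $d^{-3}\le\delta\le d^{-1}$.
>
> (iii) $S_d^{\rm SIG}(d^{1-2k})=\Theta(d^{1/k})$.
>
> All the upper bounds hold in the class world. (Proof in Appendix B.4.)

Balestriero and LeCun (2025, Theorem 3) reject finite moment tests in part because such tests do not identify the Gaussian. Theorem 4 shows what identification costs. Two moments, as in VICReg, allow the score $d$. Four moments, as in their extended Jarque–Bera test, allow order $\sqrt d$. The full law allows order $\log d$.

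Part (ii) also suggests why LeJEPA need not suffer this loss in practice. The minibatch estimate of $D$ has a bias of the order of the inverse batch size (their Theorem 6). For batches comparable to the width, this is the level at which the constraint is still free. Das and Chaudhari (2026) indeed find that SIGReg enforces its target only weakly. This is an interpretation, and we prove nothing about training dynamics.

### 5.2 Relation to Prior Work

That low-dimensional projections are nearly Gaussian goes back to Sudakov (1978) and Diaconis and Freedman (1984), with sharp ranges due to Meckes (2012). The closest quantitative result is that of Reeves (2017). For our worlds, it bounds the expected squared Wasserstein error of a random projection by $C(d^{-1/4}+Kd^{-2/(K+4)})$. This already gives the "if" direction of Theorem 2(iii), but it is uninformative for $K\gg\log d$. Our variance computation with two independent copies follows the same idea as his. Projections of random point clouds, uniformly over directions, are studied by Bickel et al. (2018) and Montanari and Zhou (2022).

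The coding ingredients are classical: soft covering (Wyner, 1975; Cuff, 2013), coding with a prescribed output law (Saldi et al., 2015), and the insensitivity of Gaussian codebooks to the source (Lapidoth, 1997). The functional $\Psi_q$ is a variant of information-constrained transport (Bai et al., 2020). The upper bound for the Gaussian in the class world is Shannon's rate–distortion converse. Examples in which an exact Gaussian law has a constant cost appear in *Tensor Geometry of Shared Representations* (2026).

Our proofs also borrow the completion of partial couplings from Altschuler et al. (2017), polynomial moment correction from Diakonikolas et al. (2017), and the polar-factor construction of Hausladen and Wootters (1994). To our knowledge, the minimax solution over all laws, the lower bound for all learners and the rates of Theorem 4 are new.

## 6 Conclusion

For orthonormal tasks with constant sum of squares and $K\le d$, the isotropic Gaussian is asymptotically within a factor two of the best target. Committing to any target, however, reduces the guaranteed score from $K$ to $O(\log d)$. In the worst case, how tightly a target is enforced matters much more than any improvement on the Gaussian.

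These results have limits. They are worst-case statements, and the achievability bounds use unrestricted encoders. They concern the regularized output, so they do not restrict a backbone placed before a projector. A small total $R^2$ also does not exclude accurate multiclass prediction in the class world; our accuracy lower bound uses the larger worlds of Theorem 3.

---

# Appendix

Throughout, $L=\log d$, and $d$ is large except in the proofs of Theorem 3 and Corollary 1(a,b). For a measure $\pi$ on pairs $(v,z)$, write $\Gamma(\pi)=\int vz^\top d\pi$.

For independent $y,y'$ drawn from a world $\mu$, set $t=\langle y,y'\rangle/d$. Then $|t|\le1$, and conditionally on $y$ the variable $t$ has mean $0$ and variance $1/d$. By Chebyshev's inequality,
$$\kappa(\mu):=\mathbb P(|t|>1/L)\le L^2/d,\tag{3}$$
and the same bound holds conditionally on $y$.

## A Preliminary Results

We use three published inequalities.

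- **Hypercontractivity** (Nelson, 1973). Let $T_\rho$ be the Gaussian noise operator, which multiplies Hermite components of degree $j$ by $\rho^j$. Then $\|T_\rho F\|_{L^2(\gamma)}\le\|F\|_{L^{1+\rho^2}(\gamma)}$.
- **Haar concentration** (Meckes, 2019, Theorem 5.17). If $T$ is $\ell$-Lipschitz on $SO(d)^m$ for the metric $(\sum_l\|U_l-U_l'\|^2)^{1/2}$, then under Haar measure $\mathbb P(T\ge\mathbb ET+s)\le e^{-(d-2)s^2/(24\ell^2)}$.
- **Bounded differences** (McDiarmid, 1989). If $T$ is a function of independent variables and changes by at most $c_i$ with the $i$-th one, then $\mathbb Ee^{\lambda(T-\mathbb ET)}\le e^{\lambda^2\sum_ic_i^2/8}$.

Let $F$ be a probability density relative to $\gamma$ with $\int F^2d\gamma\le e^R$. Hypercontractivity and Hölder's inequality $\|F\|_{1+\rho^2}\le\|F\|_1^{1-\theta}\|F\|_2^\theta$ give
$$\|T_\rho F\|_2^2\le e^{\theta R},\qquad\theta=\frac{2\rho^2}{1+\rho^2}.\tag{4}$$

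> **Lemma 1 (Completing a coupling).** Let $\alpha,\beta$ be white laws. Let $\pi'$ have mass $1-p$ and marginals $\alpha'\le\alpha$ and $\beta'\le\beta$. For $0<\tau\le1$, there is a coupling $\pi$ of $\alpha$ and $\beta$ with
> $$\pi\le\pi'+\tau^{-1}\alpha\otimes\beta,\qquad\|\Gamma(\pi)-(1-\tau)\Gamma(\pi')\|\le p/\tau .$$

*Proof.* The measures $\bar\alpha=\alpha-(1-\tau)\alpha'$ and $\bar\beta=\beta-(1-\tau)\beta'$ have the same mass $w\ge\tau$. Take $\pi=(1-\tau)\pi'+\bar\alpha\otimes\bar\beta/w$.

Since $\alpha$ is centered, $\int v\,d\bar\alpha=(1-\tau)\int v\,d(\alpha-\alpha')$. Cauchy–Schwarz in each unit direction bounds the norm of this vector by $\sqrt p$. The same holds for $\bar\beta$. Hence $\|\Gamma(\bar\alpha\otimes\bar\beta/w)\|\le p/\tau$. ∎

Put $H_K(R)=K(1-e^{-2R/K})$. This function is concave in $R$ and increasing in $K$. It is at most $2R$, and it is at least $1/2$ for $R\ge1$.

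> **Lemma 2 (Properties of $\Psi$).** For every white $q$ on $\mathbb R^K$:
>
> (a) $\Psi_q(\theta R)\ge\frac{\theta}{2-\theta}\Psi_q(R)$ for $0<\theta\le1$.
>
> (b) $\Psi_q(R)\le H_K(R)$ and $\Psi_q(R)\le K-\frac12W_2^2(q,\gamma)$.
>
> (c) $\Psi_\gamma(R)=(1-o(1))H_K(R)$ as $R\to\infty$, uniformly in $K$.

*Proof.* (a) Take $\rho^2=\theta/(2-\theta)$. Replace $g$ by $\rho g+\sqrt{1-\rho^2}\,g'$, with $g'\sim\gamma$ independent. The conditional density becomes $T_\rho F(\cdot,z)$, so the new coupling is $\theta R$-admissible by (4). The cross-moment is multiplied by $\rho$.

(b) For any coupling of $g\sim\gamma$ with a white vector $v$, let $\Gamma=\mathbb E\,gv^\top$. Then $\mathbb E|g-\Gamma v|^2=K-\|\Gamma\|^2$. The Gaussian maximizes differential entropy $h$ for a given second moment, so
$$I(g;v)\ge h(g)-h(g-\Gamma v)\ge-\tfrac K2\log\big(1-\|\Gamma\|^2/K\big).$$
Equivalently,
$$\|\Gamma\|^2\le H_K(I(g;v)).\tag{5}$$
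By Jensen's inequality, an $R$-admissible coupling has $\mathrm{KL}(P_{g|z}\,\|\,\gamma)\le R$. Thus $I(g;z)\le R$, and the first bound follows.

The singular values $\sigma_i$ of $\mathbb E\,gz^\top$ lie in $[0,1]$. For a suitable orthogonal $O$,
$$W_2^2(q,\gamma)\le\mathbb E|Og-z|^2=2K-2\sum_i\sigma_i\le2K-2\sum_i\sigma_i^2 .$$
This is the second bound.

(c) Let $R'=R-R^{2/3}$, $\rho^2=1-e^{-2R'/K}$ and $z=\rho g+\sqrt{1-\rho^2}\,g'$. The log-density of $(g,z)$ relative to $\gamma\otimes\gamma$ is $R'+(|z|^2-|g'|^2)/2$. It has mean $R'$ and variance $K\rho^2\le2R$. So it exceeds $R-\log2$ with probability $p=O(R^{-1/3})$.

Remove this event to obtain $\pi'$. Since $\langle g,z\rangle$ has mean $\rho K$ and variance at most $2K$,
$$\|\Gamma(\pi')\|\ge K^{-1/2}\operatorname{tr}\Gamma(\pi')\ge(1-p)\rho\sqrt K-\sqrt{2p}.$$
Apply Lemma 1 with $\tau=R^{-1/6}$. The resulting density is at most $e^R/2+R^{1/6}\le e^R$, so the coupling is $R$-admissible. Its cross-moment has norm at least $(1-o(1))\rho\sqrt K-o(1)$. Finally, $\rho^2K=H_K(R')\ge(R'/R)H_K(R)$, and $H_K(R)\ge1/2$. ∎

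## B Proofs

### B.1 Proof of Theorem 1

The lower bound rests on a soft-covering lemma that needs only the overlaps of pairs of points.

> **Lemma 3 (Covering).** If $0\le R\le2L$ and $e^R\kappa(\mu)\le L^{-8}$, then for every white $q$,
> $$\sqrt{S(\mu,q)}\ge(1-1/L)\sqrt{\Psi_q(R)}-2/L .$$

*Proof.* Fix an $R$-admissible coupling $\pi$ with density $F$ and $\Gamma=\Gamma(\pi)\ne0$. Let $G$ be a $K\times d$ matrix with independent $\mathcal N(0,1/d)$ entries. For fixed $y,y'$ of norm $\sqrt d$, the vectors $Gy$ and $Gy'$ are standard Gaussian with correlation $t$. Define
$$\pi_G(dy,dz)=F(Gy,z)\,\mu(dy)\,q(dz),\qquad r_G(z)=\int F(Gy,z)\,d\mu(y).$$
By Fubini's theorem, for almost every $G$ the marginals of $\pi_G$ are $\mu$ and $r_Gq$. Averaged over $G$, the law of $(Gy,z)$ under $\pi_G$ is $\pi$.

*Step 1: the second marginal is almost $q$.* Let $w_j$ be the squared norm of the degree-$j$ Hermite component of $F(\cdot,z)$. Then $\mathbb E_G\,r_G(z)=1$. Since $\mathbb Et=0$,
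$$\operatorname{Var}_G r_G(z)=\mathbb E\sum_{j\ge2}t^jw_j.$$
When $|t|\le1/L$, the sum is at most $L^2t^2\sum_jL^{-j}w_j\le e^4L^2t^2$, by (4) with $\rho^2=1/L$. Otherwise it is at most $e^R$. Hence
$$\operatorname{Var}_G r_G(z)\le e^4L^2/d+e^R\kappa(\mu)\le2L^{-8}.$$
The measure $\pi'_G=\pi_G/\max(1,r_G(z))$ has marginals at most $\mu$ and $q$. Its missing mass is $p_G=\frac12\int|r_G-1|\,dq$, so $\mathbb Ep_G^2\le\mathbb Ep_G\le L^{-4}$.

*Step 2: the missing mass carries little correlation.* Let $\Theta=\Gamma/\|\Gamma\|$ and $\ell(g,z)=g^\top\Theta z$, so that $\mathbb E_\pi\ell=\|\Gamma\|$. Conditionally on $z$, apply the entropy inequality $\mathbb E_Pf\le\mathrm{KL}(P\|\gamma)+\log\mathbb E_\gamma e^f$ to $f=\ell^2/(4|\Theta z|^2)$. This gives
$$\mathbb E_\pi[\ell^2\mid z]\le(4R+2\log2)|\Theta z|^2.$$
As $\mathbb E|\Theta z|^2=1$, we get $\mathbb E_\pi\ell^2\le10L$. By Cauchy–Schwarz,
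$$\mathbb E_G\int\ell(Gy,z)\,d\pi'_G\ge\|\Gamma\|-\sqrt{10L\cdot L^{-4}}\ge\|\Gamma\|-1/L.$$

*Step 3: completion.* Complete $\pi'_G$ to a coupling $\pi''_G$ of $\mu$ and $q$ by Lemma 1, with $\tau=1/L$. For $A=G^\top\Theta$,
$$\sqrt{S(\mu,q)}\,\|A\|\ge\langle A,\Gamma(\pi''_G)\rangle\ge(1-1/L)\int\ell(Gy,z)\,d\pi_G'-Lp_G\|A\| .$$
Now $\mathbb E\|A\|^2=1$, so $\mathbb E\|A\|\le1$ and $\mathbb E[p_G\|A\|]\le L^{-2}$. Take expectations of the two outer terms, and then the supremum over $\pi$. ∎

**Lower bound.** By (3), Lemma 3 applies to every world with $R=L-10\log L$. Lemma 2(a) gives $\Psi_q(R)\ge(1-O(\log L/L))\Psi_q(L)$.

**Upper bound.** Let $m=\lceil KL^3\rceil$ and $N=2md$. Draw independent Haar matrices $U=(U_1,\dots,U_m)$ in $SO(d)$, and list the points $\pm\sqrt d\,U_le_i$ as $y^1,\dots,y^N$. With $J$ uniform on $\{1,\dots,N\}$, the law $\mu_U$ of $y^J$ is a world.

For $A\in\mathbb R^{d\times K}$ with $\|A\|=1$, put
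$$T_U(A)=\sup\ \mathbb E\langle y^J,Az\rangle,$$
where the supremum is over couplings of $J$ with $z\sim q$. Then $\sqrt{S(\mu_U,q)}=\sup_AT_U(A)$.

*Step 1: concentration.* We have $\mathbb E|Az|^2=1$ and
$$\mathbb E_J|y^J(U)-y^J(U')|^2=m^{-1}\sum_l\|U_l-U_l'\|^2.$$
So the value of each coupling, and hence $T_U(A)$, is $m^{-1/2}$-Lipschitz in $U$. By Haar concentration, $T_U(A)$ exceeds its mean by $1/L$ with probability at most $e^{-(d-2)KL/24}$.

The unit sphere of matrices has a $(1/L)$-net of size at most $(3L)^{dK}$. Also, $A\mapsto T_U(A)$ is Lipschitz with constant $\sqrt{S(\mu_U,q)}$. For large $d$, a union bound therefore gives some $U$ with
$$(1-1/L)\sqrt{S(\mu_U,q)}\le\sup_A\mathbb E_UT_U(A)+1/L.\tag{6}$$

*Step 2: the mean.* Fix $A$, and choose a nearly optimal coupling for each $U$. The uniform Lipschitz bound allows a piecewise constant, hence measurable, choice. In the resulting joint law, each of $J$ and $z$ is independent of $U$. Thus $y^J$ has the uniform law $\sigma$ on the sphere of radius $\sqrt d$, and for every Borel set $E$,
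$$\mathbb P(y^J\in E\mid z)\le\sum_{j=1}^N\mathbb P(y^j\in E\mid z)=N\sigma(E).$$

Let $\tilde g=\chi\,y^J/\sqrt d$, where $\chi$ is an independent chi variable with $d$ degrees of freedom. Then $\tilde g\sim\gamma_d$, and its conditional density given $z$ is at most $N$. Moreover,
$$\|\mathbb E\,\tilde gz^\top\|=\frac{\mathbb E\chi}{\sqrt d}\,\|\mathbb E\,y^Jz^\top\|\ge(1-1/d)\,\|\mathbb E\,y^Jz^\top\|.$$
If $K<d$, project $\tilde g$ onto a $K$-dimensional subspace containing the columns of $\mathbb E\,\tilde gz^\top$. If $K>d$, append independent Gaussian coordinates. Both operations preserve the norm of the cross-moment and the bound on the density. The result is a $(\log N)$-admissible coupling, so
$$\mathbb E_UT_U(A)\le(1-1/d)^{-1}\sqrt{\Psi_q(\log N)}.$$

Since $\log N=\log(dK)+O(\log L)$, (6) and Lemma 2(a) give the upper bound. The comparison of $\Psi_q(\log(dK))$ with $\Psi_q(L)$ is Lemma 2(a) with $\theta=L/\log(dK)$. ∎

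### B.2 Proof of Theorem 2

Additive errors $o(1)$ are absorbed because $H_K(L)\ge1/2$.

**(i)** The lower bound follows from Theorem 1 and Lemma 2(c). In the class world, $I(z;y)\le\log(d+1)$. Applying (5) with $g=z$ and $v=y$ gives $S\le H_K(\log(d+1))=(1+o(1))H_K(L)$.

**(ii)** The upper bound follows from Theorem 1 and Lemma 2(b). For the lower bound, let $K\le d$. If $K'=0$, then $q^\star=\gamma_K$ and $K<L^2$, so (i) suffices. Otherwise $K'\ge K/(2L^2)$.

Fix a world $\mu$. It is enough to couple one block of $q^\star$ with $y$ and draw the other independently.

*Case 1: $\kappa(\mu)\le4p$.* Apply Lemma 3 to the Gaussian block with $R=\log(dK)-14\log L$. Its hypotheses hold because $R\le2L$ and $4pe^R=L^{-8}$. By Lemma 2(c), the score is at least
$$(1-o(1))H_{K-K'}(R)\ge(1-o(1))(1-K'/K)H_K(R)=(1-o(1))H_K(\log(dK)).$$

*Case 2: $\kappa(\mu)>4p$.* We construct measures $\nu_1,\dots,\nu_{K'}$, each of mass $p$, with $\sum_i\nu_i\le\mu$. Each will be supported on a cap $\{y:\langle y,v\rangle>d/L\}$ with $|v|=\sqrt d$.

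Let $\nu$ be the sum of the measures chosen so far. Its mass is at most $K'p\le dp/L^2$. By the conditional form of (3),
$$\int(\mu-\nu)\{y:|\langle y,v\rangle|>d/L\}\,d\mu(v)\ge\kappa(\mu)-\frac{dp}{L^2}\cdot\frac{L^2}{d}>3p .$$
So the cap around some $v$ or $-v$ has remaining mass at least $p$. Take the next measure to be a multiple of the restriction of $\mu-\nu$ to that cap.

Couple the $i$-th rare event of $q^\star$ with $\nu_i$. On that event, the conditional mean of $y$ has norm at least $\sqrt d/L$. An affine probe on the indicators reproduces the conditional means. The score is therefore at least
$$K'p\,d/L^2\ge L^2/8\ge4L\ge H_K(\log(dK)).$$

**(iii)** Theorem 1 and Lemma 2(b) give
$$S_d(q)\le(1+o(1))\big(K-\tfrac12W_2^2(q,\gamma)\big)+o(1),$$
which proves "only if". For $K=o(\log d)$, part (i) gives $S_d(\gamma)=(1-o(1))K$, and (2) proves "if". ∎

### B.3 Proofs of Theorem 3 and Corollary 1

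**A random binary world.** Choose $r$ with $d<2^r\le2d$. For $v\in\mathbb F_2^r$, let $\chi(v)\in\{\pm1\}^d$ list the values of $d$ distinct nontrivial characters. Put $m=d(nd+B)$, and draw $\epsilon_1,\dots,\epsilon_m$ independently and uniformly from $\{\pm1\}^d$.

For a uniform index $J=(l,v)$, let $y^J$ be the coordinatewise product of $\epsilon_l$ and $\chi(v)$. By orthogonality of characters, this defines a binary world for every $\epsilon$. The index takes $m2^r\le N$ values.

**One predictor.** Clipping predictions to $[-1,1]$ can only increase the score, so we assume that they are clipped. For a law $q$ and a predictor $h$, put
$$T_\epsilon(h,q)=\sup\ \mathbb E\big[2\langle y^J,h(z)\rangle-|h(z)|^2\big],$$
where the supremum is over couplings of $J$ with $z\sim q$. This bounds the test score of $h$ under every encoder with law $q$.

For each fixed index $j$, the vector $y^j$ is uniform on the cube. Hence
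$$\mathbb E_\epsilon\, e^{\langle y^j,h(z)\rangle-|h(z)|^2/2}\le1.$$
Bound the integrand in $T_\epsilon$ by its maximum over indices and apply Jensen's inequality. This gives $\mathbb E_\epsilon T_\epsilon(h,q)\le2\log N$.

Flipping one of the $md$ signs changes the integrand by at most $4$, on an event of probability $1/m$. So it changes $T_\epsilon$ by at most $4/m$. By bounded differences, $T_\epsilon$ is sub-Gaussian with variance proxy $4d/m$. Thus any set $\mathcal H$ of at most $2^{nd+B}$ pairs that does not depend on $\epsilon$ satisfies
$$\mathbb E_\epsilon\max_{(h,q)\in\mathcal H}T_\epsilon(h,q)\le2\log N+\sqrt{\frac{8d}m(nd+B)\log2}\le\Lambda.\tag{7}$$

**The learner.** Independently of $\epsilon$, let $\omega$ consist of the learner's random seed and of $n$ independent points from each listed law. Given $\omega$, run the learner for each listed law, on that law's points, with each of the $2^{nd}$ label arrays. This produces a set $\mathcal H(\omega)$ of at most $2^{nd+B}$ pairs.

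Now fix $\epsilon$ and any encoder with a listed law. Its training sample can be generated by first drawing $\omega$ and then drawing the labels conditionally on the embeddings. The resulting pair lies in $\mathcal H(\omega)$, and the test point is independent of it. So the expected score is at most
$$\mathbb E_\omega\max_{(h,q)\in\mathcal H(\omega)}T_\epsilon(h,q).$$
This bound does not depend on the encoder. By (7), it is at most $\Lambda$ for some $\epsilon$. ∎

**Proof of Corollary 1.** (a) Apply Theorem 3 to the learner $a\hat h$ with $a=\sqrt{\Lambda/d}$. This gives $2a\sum_j\mathbb E\,y_j\hat h_j(z)-a^2d\le\Lambda$, so the mean correlation is at most $\sqrt{\Lambda/d}$. Accuracy equals $(1+\text{correlation})/2$. Mean accuracy $\frac12+\alpha$ thus forces $\Lambda\ge4\alpha^2d$, which rearranges to the claim.

(b) Least squares through the origin is exact once the examples span $\mathbb R^d$. Suppose their span has codimension $j$, and let $P$ project onto its orthogonal complement. A new example enlarges the span with probability at least $\mathbb E|Py|^2/d=j/d$. The expected total wait is at most $\sum_{j\le d}d/j\le d(1+\log d)$.

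(c) Use $\hat h(z)=\hat\Gamma z$ with $\hat\Gamma=n^{-1}\sum_iy^i(z^i)^\top$. With $\Gamma=\mathbb E\,yz^\top$, its expected score is
$$\|\Gamma\|^2-\mathbb E\|\hat\Gamma-\Gamma\|^2\ge\|\Gamma\|^2-dK/n.$$
Theorem 2(i) completes the proof. ∎

### B.4 Proof of Theorem 4

Here $C$ and $c$ are positive constants that depend only on $k$, and $\phi$ is the standard normal density. Let $G\sim\mathcal N(0,I_d/d)$, and define
$$M_z(s)=\mathbb E\big|\varphi_z(sG)-e^{-s^2|G|^2/2}\big|^2 .$$

> **Lemma 4 (Gaussian frequencies).** $\ c\int_1^2M_z(s)\,ds\le D(z)\le C\int_0^\infty M_z(s)e^{-s}ds$.

*Proof.* All three quantities integrate the same nonnegative function against rotation-invariant laws. With $\varrho=|G|$, their radial densities at $x>0$ are, in order,
$$\mathbb E[\varrho^{-1}\mathbf 1\{\varrho\le x\le2\varrho\}],\qquad2\phi(x),\qquad\mathbb E[\varrho^{-1}e^{-x/\varrho}].$$
For large $d$, both $\mathbb E\varrho^{-2}$ and $\mathbb Ee^{4\varrho^2}$ are bounded. So the first density is at most $C\,\mathbb P(\varrho\ge x/2)^{1/2}\le Ce^{-x^2/2}$. The third is at least $\frac12e^{-2x}\,\mathbb P(\frac12\le\varrho\le2)\ge ce^{-x^2/2}$. ∎

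#### Upper bounds

We work in the class world, with class $I$ uniform on $d+1$ values. Given vectors $m_i$ indexed by the classes, define
$$X=\mathbb E|m_I|^{2k},\qquad Q=\mathbb E\,m_I^{\otimes2k},\qquad f(v)=\langle Q,v^{\otimes2k}\rangle=\mathbb E\langle m_I,v\rangle^{2k}.$$
The function $f$ is convex and nonnegative, and $\mathbb E_\gamma f=(2k-1)!!\,X$. Let $I'$ be an independent copy of $I$. Keeping only the terms with $I=I'$ gives
$$\frac{X^2}{d+1}\le\mathbb E\langle m_I,m_{I'}\rangle^{2k}=\|Q\|^2=\mathbb Ef(m_I).\tag{8}$$

**Moments.** Take $m_i=\mathbb E[z\mid I=i]$. By Jensen's inequality, $\mathbb Ef(m_I)\le\mathbb Ef(z)=(2k-1)!!\,X$. Then (8) gives $X\le Cd$, and (1) gives
$$S\le\mathbb E|m_I|^2\le X^{1/k}\le Cd^{1/k}.$$

**SIGReg.** We show that $D(z)\le\delta\le1/d$ implies
$$S(y,z)\le C\big(d^{1/k}+d\,(d\delta)^{1/(2k)}\big).\tag{9}$$
This gives the upper bound in (iii) and, with $k=2$, the one in (ii).

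By Lemma 4, some $s\in[1,2]$ has $M_z(s)\le C\delta$. Put $w(v)=e^{-s^2|v|^2/(2d)}$ and let $g\sim\gamma_d$. The quantity $M_z(s)$ is the double integral, against the signed measure $\mathrm{Law}(z)-\gamma_d$, of the kernel
$$e^{-s^2|v-v'|^2/(2d)}=w(v)w(v')\sum_{j\ge0}\frac{(s^2/d)^j}{j!}\langle v,v'\rangle^j .$$
Each term contributes a squared norm. Therefore
$$\big\|\mathbb E\,w(z)z^{\otimes j}-\mathbb E\,w(g)g^{\otimes j}\big\|^2\le Cd^j\delta\qquad(0\le j\le2k).\tag{10}$$

*Step 1: large embeddings are rare.* Let $E=\{|z|^2\le2d\}$. Put $u=s^2(|z|^2/d-1)/2\ge-2$ and $\psi(z)=1-(1+u)e^{-u}$. Then $0\le\psi\le Cu^2$, and $\psi\ge c$ outside $E$. In particular, $\mathbb E\psi(g)\le C/d$.

The function $1-\psi$ is a linear combination of $w(z)$ and $w(z)|z|^2/d$ with bounded coefficients. Using (10) for $j=0$, and its trace for $j=2$, we obtain
$$\mathbb P(E^c)\le C\,\mathbb E\psi(z)\le C\big(1/d+\sqrt{d\delta}\big).$$

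*Step 2: few directions have small variance.* Write $\bar z=(1,z)$ and $\bar g=(1,g)$. The matrix $\mathbb E\,w(g)\bar g\bar g^\top$ is diagonal, with entries at least $e^{-3}$. By (10), its squared distance from $\mathbb E\,w(z)\bar z\bar z^\top$ is at most $Cd^2\delta$. So their difference has at most $Cd^2\delta$ eigenvalues of modulus above $e^{-3}/2$. Since $w\le1$, there is a subspace $V$ of codimension at most $Cd^2\delta$ on which
$$\mathbb E\langle\beta,\bar z\rangle^2\ge c|\beta|^2.$$

Let $\Pi$ be the orthogonal projection in $L^2$ onto $\{\langle\beta,\bar z\rangle:\beta\in V\}$. By (1), each omitted dimension contributes at most $1$ to the score. Hence
$$S\le Cd^2\delta+2\sum_j\|\Pi(y_j\mathbf 1_E)\|_{L^2}^2+2d\,\mathbb P(E^c).$$
The choice of $V$ gives $\|\Pi(y_j\mathbf 1_E)\|_{L^2}^2\le C|\mathbb E\,y_j\mathbf 1_E\bar z|^2$. Set $m_i=\mathbb E[z\mathbf 1_E\mid I=i]$. Conditioning on $I$, then using (1) and Step 1, we get
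$$S\le C\big(1+d^2\delta+d\sqrt{d\delta}+\mathbb E|m_I|^2\big).\tag{11}$$

*Step 3: the class means.* On $E$ we have $w(z)\ge e^{-4}$. By Jensen's inequality and (10) with $j=2k$,
$$\|Q\|^2\le\mathbb Ef(z\mathbf 1_E)\le e^4\,\mathbb E\,w(z)f(z)\le C\big(X+\|Q\|\,d^k\sqrt\delta\big).$$
Hence $\|Q\|^2\le C(X+d^{2k}\delta)$. Now (8) gives $X\le C(d+d^k\sqrt{d\delta})$. Insert $\mathbb E|m_I|^2\le X^{1/k}$ into (11) and use $d\delta\le1$. This proves (9).

#### Lower bounds

**The full score.** Take $z=y$. The variable $\varphi_y(sG)$ has mean $e^{-s^2/2}$. Its variance is
$$\mathbb Ee^{-s^2(1-t)}-e^{-s^2}=e^{-s^2}\sum_{j\ge2}\frac{s^{2j}\,\mathbb Et^j}{j!}\le\frac1d .$$
Also, $\mathbb E|e^{-s^2|G|^2/2}-e^{-s^2/2}|^2\le s^4/(2d)$. Thus $M_y(s)\le(2+s^4)/d$, and Lemma 4 gives $D(y)\le C/d$. This proves the first claim of (ii).

The remaining bounds use one reduction, which is valid in every world.

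> **Lemma 5 (From spikes to tasks).** Let $\xi\in\mathbb R^d$ be white with exchangeable coordinates, and let $d\ge5$. Every world has an encoder whose law is a mixture of orthogonal images of the law of $\xi$, and whose score is at least $\frac14(\mathbb E\max_i\xi_i)^2$.

Such an encoder is white and inherits any Gaussian moments that $\xi$ has up to a given order. It also satisfies $D(z)\le D(\xi)$, because $D$ is rotation-invariant and convex in the law.

*Proof.* Draw $y^1,\dots,y^d$ independently from $\mu$, and independently of $\xi$. Let $Y$ have columns $y^i/\sqrt d$ and singular values $\sigma_i$. Then $\sum\sigma_i^2=d$ and $\mathbb E\sum\sigma_i^4=2d-1$. Hölder's and Jensen's inequalities give
$$\mathbb E\sum_i\sigma_i\ge\mathbb E\frac{d^{3/2}}{(\sum_i\sigma_i^4)^{1/2}}\ge\frac d{\sqrt2}.$$

Choose measurably an orthogonal $O$ with $\operatorname{tr}(O^\top Y)=\sum\sigma_i$. Let $J$ be the index of the largest coordinate of $\xi$, with ties broken uniformly. Set $y=y^J$ and $z=O\xi$. Then $y\sim\mu$, and the law of $z$ has the required form.

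Write $a=\mathbb E\max_i\xi_i\ge0$. By exchangeability and centering, $J$ is uniform and
$$\mathbb E[\xi\mid J]=\frac{ad}{d-1}\Big(e_J-\frac1d\mathbf 1\Big).$$
The average $\bar y=d^{-1}\sum_iy^i$ satisfies $\mathbb E|\bar y|^2=1$. Hence
$$\mathbb E\langle y,z\rangle=\frac{ad}{d-1}\,\mathbb E\Big[\frac{\sum_i\sigma_i}{\sqrt d}-\frac{\langle\bar y,O\mathbf 1\rangle}{d}\Big]\ge a\Big(\sqrt{\frac d2}-\frac1{\sqrt d}\Big)\ge\frac{a\sqrt d}2 .$$
Finally, $S=\|\mathbb E\,yz^\top\|^2\ge(\mathbb E\langle y,z\rangle)^2/d$. ∎

**The fourth-root law.** For $0<r\le1$, let
$$\xi=\pm\sqrt{rd}\,e_{i}+\sqrt{1-r}\,g,$$
with a uniform sign, a uniform index $i$ and $g\sim\gamma_d$, all independent. Select the spiked coordinate when the sign is positive, and another coordinate when it is negative. This shows that $\mathbb E\max_j\xi_j\ge\sqrt{rd}/2$. Lemma 5 then gives a score of at least $rd/16$.

To bound $D(\xi)$, put $A(x)=\cos x-1+x^2/2$ and $\bar A(x)=e^{-x/2}-1+x/2$. Then
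$$\big|\varphi_\xi(\omega)-e^{-|\omega|^2/2}\big|\le\Big|\frac1d\sum_jA(\sqrt{rd}\,\omega_j)-\bar A(r|\omega|^2)\Big| .$$
Take $\omega=sG$. The summands are independent with mean $\bar A(rs^2)$. Their variance is at most $Cr^4s^8$, since $0\le A(x)\le x^4/24$. Also $0\le\bar A'(x)\le x/4$, so
$$|\bar A(rs^2|G|^2)-\bar A(rs^2)|\le r^2s^4\big||G|^4-1\big|/8,$$
and $\mathbb E(|G|^4-1)^2\le C/d$. Therefore $M_\xi(s)\le Cr^4s^8/d$, and Lemma 4 gives $D(\xi)\le Cr^4/d$.

The choice $r=c(d\delta)^{1/4}$ proves the lower bound in (ii). It also proves (iii) for $k=1,2$.

**Higher orders.** Let $b=c_0d^{1/(2k)}$. Let $P$ be the unique even polynomial of degree at most $2k$ with
$$\int_{-1}^1x^{2j}P(x)\,dx=-b^{2j}/d\qquad(0\le j\le k).$$
The matrix of this linear system is an invertible Gram matrix that depends only on $k$. Hence $|P|\le C\max(1/d,c_0^{2k})\le\phi(1)$ on $[-1,1]$, for small $c_0$ and large $d$. It follows that
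$$\nu=\frac{\delta_b+\delta_{-b}}{2d}+\big(\phi+P\mathbf 1_{[-1,1]}\big)dx$$
is a symmetric probability law. Its moments are Gaussian up to order $2k+1$, and its moment of order $2k+2$ is at most $Cd^{1/k}$.

Take $\xi\sim\nu^{\otimes d}$. Some coordinate equals $b$ with probability at least $1-e^{-1/2}>1/3$. So
$$\mathbb E\max_i\xi_i\ge b/3-\mathbb E|\xi_1|\ge b/3-1.$$
Lemma 5 gives a score of at least $cd^{1/k}$, which proves the lower bound in (i).

By Taylor's theorem and a telescoping product,
$$\big|\varphi_\xi(\omega)-e^{-|\omega|^2/2}\big|\le Cd^{1/k}\sum_i\omega_i^{2k+2}.$$
Thus $M_\xi(s)\le Cs^{4k+4}d^{2/k-2k}$, and Lemma 4 gives $D(\xi)\le Cd^{2/k-2k}$. For $k\ge3$ and large $d$, this is at most $d^{1-2k}$. This proves the remaining cases of (iii). ∎
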